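# A Minimum Principle with a Signalling Term for Stochastic Differential Teams with Decentralized Noisy Information Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we strengthen the necessary conditions of Charalambous and Ahmed for team optimality under decentralized noisy information. Their conditions say that no single team member can lower the conditional Hamiltonian. We show that every deviation, individual or joint, must raise the expected Hamiltonian by at least an explicit nonnegative amount. This signalling term is a sum of quadratic forms, one for each observation channel, and it involves only an adjoint process already present in their Hamiltonian system.

We assume compact action spaces, independent noises, bounded observation functions, standard growth bounds, and an initial state with all moments. The data are $C^1$ in the state when the diffusion coefficient is uncontrolled. Otherwise they are $C^2$, and the Hamiltonian includes Peng's correction. No convexity is needed, and the optimal strategy need only be measurable.

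An example shows that the constant in the signalling term is best possible, and that the new condition rejects person-by-person optimal strategies which pass the earlier tests. The condition is strictly stronger than the partially observed minimum principle even for one decision maker.

## 1 Introduction

Team theory [1] studies several Decision Makers (DMs) who share a pay-off but not their information. In a dynamic team an action moves the state, and it also changes what the DMs observe. The second effect is called signalling [2, 3], or probing when there is a single DM [4].

Charalambous and Ahmed [5] use Girsanov's transformation to study the team problem

$$dx(t)=f(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),\qquad x(0)=x_0,\tag{1}$$

$$dy^i(t)=h^i(t,x(t),u_t)\,dt+dB^i(t),\qquad i=1,\dots,N,\tag{2}$$

$$J(u)=\mathbb E^u\Big\{\int_0^T\ell(t,x(t),u_t)\,dt+\varphi(x(T))\Big\}\longrightarrow\inf .\tag{3}$$

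Here $u=(u^1,\dots,u^N)$, and $u^i$ is adapted to the filtration $\mathcal G^i_t$ of $y^i$. Their main result [5, Theorems 4 and 5] is a minimum principle: each optimal action minimizes the conditional expectation of a Hamiltonian, with the other actions held fixed. The necessary conditions they obtain for team optimality coincide with those for Person-by-Person (PbP) optimality. Related conditions appear in [6, 7], and existence and approximation are studied in [8].

For $N=1$, minimum principles go back to [9]. Li and Tang [10] treat nonconvex action spaces and controlled diffusion by Peng's method [11], and Tang [12] allows correlated noises. A recent version for relaxed controls and mean-field systems is [13]. These principles assert that an increment of the Hamiltonian is nonnegative. They are derived by changing the actions while the later decisions remain the same functions of the observations. But when a deviation changes the signal in a channel, the receiver can gain by reading that channel differently. We show that this gain has the same order as the increment of the Hamiltonian.

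Our results, under Assumptions 1 and 2 below, are as follows.

**(1)** Let $u$ be team optimal, and let $q^i$ be the coefficient of $dB^i$ in the backward equation for its cost-to-go. Then $\mathbb E^u\{q^i\mid\mathcal G^i_t\}=0$, and the matrix $M^i=-\mathbb E^u\{q^i(h^i)^*\mid\mathcal G^i_t\}$ is symmetric and nonnegative definite.

**(2)** Let $\Delta(t,a)$ and $\delta h^i$ be the increments of the corrected Hamiltonian and of $h^i$ under a joint deviation $a$. For almost every $t$,

$$\mathbb E^u\Delta(t,a)\ \ge\ \frac12\sum_{i=1}^N\mathbb E^u\operatorname{tr}\big((C^i)^*(M^i)^\dagger C^i\big),\qquad C^i=\mathbb E^u\{q^i(\delta h^i)^*\mid\mathcal G^i_t\},\tag{4}$$

where $\dagger$ denotes the Moore–Penrose inverse. The earlier principles have zero on the right.

**(3)** The constant $1/2$ cannot be increased. Inequality (4) does not follow from PbP optimality, even for deviations of one DM. For $N=1$ it does not follow from the principle of [10].

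To our knowledge the right side of (4) is new, also for $N=1$. As in the minimum principle of [5], an optimal strategy is taken as given. We do not claim that (4) is sufficient in general.

In the proof, the team switches rapidly between $u$ and another strategy. Each DM weights its observation increments differently in the two phases, and feeds the weighted record to its strategy in place of the true one. The weights are balanced so that the record has the correct noise covariance. This is why the strategies never have to be differentiated.

Several ingredients are borrowed. The extra Brownian motion produced by rapid switching comes from the theory of martingale measures [14]; see also [13, 15]. The duality computation is that of [10, 11]. Weighting an increment by the strength of its signal is the idea of the matched filter. For $N=1$, inequality (4) can be guessed formally by applying the Cauchy–Schwarz inequality to the Hessian of Mortensen's concave value function [16]. Under full observation, a sign condition analogous to $M^i\ge0$ follows from dynamic programming [17, Chapter 5]. Our proof uses no value function.

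Section 2 formulates the problem. Section 3 constructs the variations, and Section 4 derives the optimality conditions. Section 5 contains the examples, and Section 6 lists open questions.

## 2 The Dynamic Team Problem

We write $A^*$ for the transpose and $\langle A,B\rangle=\operatorname{tr}(A^*B)$.

The reference space $(\Omega,\mathbb F,\mathbb P)$ carries a random vector $x_0\in\mathbb R^n$ and standard Brownian motions $W\in\mathbb R^m$ and $y^i\in\mathbb R^{k_i}$, $i=1,\dots,N$, all independent. Let $\mathbb F_t$ be their augmented filtration and $\mathcal G^i_t$ that of $y^i$. Put $y=(y^1,\dots,y^N)\in\mathbb R^k$ and $h=(h^1,\dots,h^N)$.

**Definition 1 (Strategies and Decision Rules).** The action space $\mathbb A^i$ of DM $i$ is a compact metric space. The set $\mathbb U^i$ consists of the $\mathcal G^i$-progressive processes with values in $\mathbb A^i$, and $\mathbb U=\prod_i\mathbb U^i$. A *decision rule at time $t$* is a tuple $a=(a^1,\dots,a^N)$ in which $a^i$ is a $\mathcal G^i_t$-measurable random element of $\mathbb A^i$.

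**Assumptions 1 (Main Assumptions).**

**(A1)** The vector $x_0$ has moments of all orders. The maps $f,\sigma,h,\ell,\varphi$ are Borel, continuous in $(x,a)$, and continuously differentiable in $x$.

**(A2)** The functions $f(t,0,a)$, $\sigma(t,0,a)$, $f_x$, $\sigma_x$, $h$, $h_x$ are bounded. The functions $\ell,\ell_x,\varphi,\varphi_x$ have polynomial growth in $x$, uniformly in $(t,a)$.

For $u\in\mathbb U$ let $x$ be the strong solution of (1), and set

$$\Lambda^u(t)=\mathcal E\Big(\int_0^\cdot\langle h(s,x(s),u_s),dy(s)\rangle\Big)_t,\qquad d\mathbb P^u=\Lambda^u(T)\,d\mathbb P,\tag{5}$$

where $\mathcal E$ is the stochastic exponential. Put $B=y-\int h\,dt$. By Girsanov's theorem $(W,B)$ is a Brownian motion under $\mathbb P^u$, so (2) holds. The pay-off is (3).

**Problem 1 (Team Optimality).** Find $u\in\mathbb U$ with $J(u)\le J(w)$ for all $w\in\mathbb U$.

**Problem 2 (PbP Optimality).** Find $u\in\mathbb U$ with $J(u)\le J(w^i,u^{-i})$ for all $i$ and all $w^i\in\mathbb U^i$.

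**Remark 1.** The relaxed model of [5] is included. Take as action spaces the sets of probability measures on the $\mathbb A^i$, and integrate the data against product measures. The deterministic noise intensities of [5] are removed by rescaling $dy^i$, which leaves $\mathcal G^i_t$ unchanged. We allow more growth in the costs than [5], but we require all moments of $x_0$ where [5] asks for two.

## 3 Auxiliary Systems and Their Realization by Team Strategies

Enlarge the reference space by an independent Brownian motion $\widetilde W\in\mathbb R^m$. An *auxiliary system* is a quadruple $\mathcal S=(\bar f,\bar\sigma,\bar h,\bar\ell)$ of $\mathbb F_t$-progressive random functions of $x$ with the following bounds, uniform in $(t,\omega)$:

- $\bar f,\bar\sigma,\bar h$ are Lipschitz, and $\bar h$ is bounded;
- $\bar\ell$ has a local Lipschitz constant of polynomial growth;
- all four functions are bounded at $x=0$.

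Its state and pay-off are

$$\begin{aligned}d\bar x&=\bar f(t,\bar x)\,dt+\bar\sigma(t,\bar x)\,d(W,\widetilde W),\qquad \bar x(0)=x_0,\\ \mathcal J(\mathcal S)&=\mathbb E\Big\{\mathcal E\Big(\int\langle\bar h(t,\bar x),dy\rangle\Big)_T\Big(\int_0^T\bar\ell(t,\bar x)\,dt+\varphi(\bar x(T))\Big)\Big\}.\end{aligned}\tag{6}$$

Every $u\in\mathbb U$ defines an auxiliary system with pay-off $J(u)$.

**Lemma 1 (Continuous Dependence).** *Let $\mathcal S_\nu,\mathcal S'_\nu$ be auxiliary systems with common bounds. Suppose that, for every $b>0$, $\sup_{|x|\le b}|\mathcal S_\nu-\mathcal S'_\nu|\to0$ in $dt\otimes d\mathbb P$-measure. Then $\mathcal J(\mathcal S_\nu)-\mathcal J(\mathcal S'_\nu)\to0$.*

*Proof.* The states and the exponentials have moments of all orders, uniformly in $\nu$. Hence $(\mathcal S_\nu-\mathcal S'_\nu)(t,\bar x'_\nu(t))$ tends to zero in measure, and then in every $L^p(dt\otimes d\mathbb P)$. The Burkholder–Davis–Gundy and Gronwall inequalities give $\sup_t|\bar x_\nu-\bar x'_\nu|\to0$ in every $L^p$. The same convergence follows for the differences of the total costs and of the logarithms of the exponentials. Conclude with $|e^a-e^b|\le(e^a+e^b)|a-b|$ and Hölder's inequality. ∎

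A *gain* is a bounded process $K=\operatorname{diag}(K^1,\dots,K^N)$ in which $K^i$ is a $\mathcal G^i$-progressive $k_i\times k_i$ matrix. For $0<\theta\le(2+2\max_i\sup|K^i|^2)^{-1}$ put

$$R=\Big(\frac{I-\theta KK^*}{1-\theta}\Big)^{1/2},\qquad\text{so that}\qquad \theta KK^*+(1-\theta)RR^*=I.\tag{7}$$

Given $u,v\in\mathbb U$, write $f^u=f(t,x,u_t)$, and similarly for the other data. Define $\mathcal S_\theta$ by

$$\begin{aligned}\bar f&=(1-\theta)f^u+\theta f^v,&\quad \bar\sigma&=\big[(1-\theta)\sigma^u+\theta\sigma^v,\ \ \sqrt{\theta(1-\theta)}\,(\sigma^v-\sigma^u)\big],\\ \bar\ell&=(1-\theta)\ell^u+\theta\ell^v,&\bar h&=(1-\theta)Rh^u+\theta Kh^v.\end{aligned}\tag{8}$$

In general $\bar h$ lies outside the convex hull of the available observation functions. The next theorem shows that the team can nevertheless do as well as this system.

**Theorem 1 (Realization).** *Under Assumptions 1, $\mathcal J(\mathcal S_\theta)\ge\inf_{w\in\mathbb U}J(w)$. If $v^j=u^j$ and $K^j=I$ for all $j\ne i$, then $\mathcal J(\mathcal S_\theta)\ge\inf_{w^i\in\mathbb U^i}J(w^i,u^{-i})$.*

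*Proof.* Call $\alpha=(u,v,K)$ *elementary* if there is a grid $0=t_0<\dots<t_d=T$ such that

$$\alpha(t)=\alpha_l(\eta_0,\dots,\eta_{l-1})\quad\text{on }[t_l,t_{l+1}),\qquad \eta_l=y(t_{l+1})-y(t_l).$$

Here each $\alpha_l$ is Borel with finite range, and its component $(u^i_l,v^i_l,K^i_l)$ depends only on the increments of $y^i$. In Steps 1–3 we assume that $\alpha$ is elementary.

**Step 1: the strategy.** Divide each grid interval into $\nu$ equal cells. Let $E_\nu$ be the union of the initial fractions $\theta$ of all cells. Define a strategy $w^\nu$, weights $\Gamma^\nu$ and a record $\xi=(\xi_0,\dots,\xi_{d-1})$ recursively. On $[t_l,t_{l+1})$ evaluate $(u_l,v_l,K_l)$, and the corresponding $R_l$, at $(\xi_0,\dots,\xi_{l-1})$, and set

$$(w^\nu_t,\Gamma^\nu_t)=\begin{cases}(v_l,K_l),&t\in E_\nu,\\(u_l,R_l),&t\notin E_\nu,\end{cases}\qquad \xi_l=\int_{t_l}^{t_{l+1}}\Gamma^\nu_t\,dy(t).\tag{9}$$

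The weights are block diagonal. By induction, $\xi^i_l$ is therefore $\mathcal G^i_{t_{l+1}}$-measurable, and $w^\nu\in\mathbb U$.

**Step 2: a formula for the pay-off.** A *schedule* is a sequence $\pi=(\pi_0,\dots,\pi_{d-1})$ with $\pi_l$ in the range of $\alpha_l$. There are finitely many schedules. Put

$$A_\pi=\{z\in(\mathbb R^k)^d:\ \alpha_l(z_0,\dots,z_{l-1})=\pi_l\text{ for all }l\},\qquad p_\pi(\mu)=\mathbb P(\eta+\mu\in A_\pi).$$

Since $\eta$ is a nondegenerate Gaussian vector, $p_\pi$ is bounded and continuous.

Let $w^{\nu,\pi},\Gamma^{\nu,\pi},\xi^{\nu,\pi}$ be given by (9) with each $\alpha_l$ replaced by the constant $\pi_l$. The first two are deterministic. Hence the corresponding state $x^{\nu,\pi}$ and total cost $c^{\nu,\pi}=\int\ell\,dt+\varphi$ depend only on $(x_0,W)$.

Induction on $l$ shows that the recursion (9) follows the schedule $\pi$ exactly on the event $\{\xi^{\nu,\pi}\in A_\pi\}$. On this event the state, cost and density of $w^\nu$ equal those of $w^{\nu,\pi}$. This follows from pathwise uniqueness up to the stopping time at which the recursion leaves $\pi$.

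Now condition on $(x_0,W)$. The density of $w^{\nu,\pi}$ becomes the Cameron–Martin density of a deterministic shift of $y$. Under it the $\xi^{\nu,\pi}_l$ are independent Gaussian vectors, with means

$$\mu^{\nu,\pi}_l=\int_{t_l}^{t_{l+1}}\Gamma^{\nu,\pi}_t\,h(t,x^{\nu,\pi}(t),w^{\nu,\pi}_t)\,dt .$$

By (7), their covariances are exactly $(t_{l+1}-t_l)I$. Therefore

$$J(w^\nu)=\sum_\pi\mathbb E\{p_\pi(\mu^{\nu,\pi})\,c^{\nu,\pi}\}.\tag{10}$$

Apply the same argument to (6), using the events $\{\eta\in A_\pi\}$ and conditioning on $(x_0,W,\widetilde W)$. This gives

$$\mathcal J(\mathcal S_\theta)=\sum_\pi\mathbb E\{p_\pi(\mu^\pi)\,c^\pi\},\qquad \mu^\pi_l=\int_{t_l}^{t_{l+1}}\bar h^\pi(t,\bar x^\pi(t))\,dt,\tag{11}$$

where the superscript $\pi$ refers to (8) with the deterministic schedule $\pi$.

**Step 3: averaging.** Let $G(t,x)$ be Borel, locally bounded and continuous in $x$. If continuous paths $z_\nu$ converge uniformly to $z$, then

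$$\int_s^t\mathbf 1_{E_\nu}(\tau)\,G(\tau,z_\nu(\tau))\,d\tau\longrightarrow\theta\int_s^tG(\tau,z(\tau))\,d\tau.\tag{12}$$

Indeed, $z_\nu$ may be replaced by $z$ by dominated convergence, and $\mathbf 1_{E_\nu}\to\theta$ weakly.

Fix $\pi$. The laws of the $x^{\nu,\pi}$ are tight by Kolmogorov's criterion, and all moments of their suprema are bounded. By (12) and Skorokhod's representation, every limit solves the martingale problem with drift $\bar f^\pi$ and diffusion matrix

$$(1-\theta)\sigma^u(\sigma^u)^*+\theta\sigma^v(\sigma^v)^*=\bar\sigma\bar\sigma^*,$$

taken along $\pi$. This problem is well posed because $\bar f^\pi$ and $\bar\sigma^\pi$ are Lipschitz. Thus $x^{\nu,\pi}\to\bar x^\pi$ in law.

By (12) again, $(\mu^{\nu,\pi},c^{\nu,\pi})\to(\mu^\pi,c^\pi)$ in law. The costs are uniformly integrable, so (10) and (11) give $J(w^\nu)\to\mathcal J(\mathcal S_\theta)$.

**Step 4: general $\alpha$.** Each $(u^i,v^i,K^i)$ takes values in a compact metric space, so it is a uniform limit of finitely valued progressive processes. Every $\mathcal G^i$-progressive set can be approximated in measure by finite unions of sets $[s,t)\times D$, with $D$ determined by finitely many values of $y^i$ up to time $s$. Hence there are elementary triples $\alpha'=(u',v',K')$ converging to $\alpha$ in measure, with the same bound on the gain. By Lemma 1 their auxiliary pay-offs converge to $\mathcal J(\mathcal S_\theta)$. This proves the first assertion.

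For the second, take $v'^j=u'^j$ and $K'^j=I$ for $j\ne i$. Then (9) leaves the strategies $u'^j$ unchanged. Since $\mathbb A^i$ is compact, Lemma 1 applies along any sequence of strategies $w^i$, and gives

$$\sup_{w^i\in\mathbb U^i}|J(w^i,u'^{-i})-J(w^i,u^{-i})|\to0 .$$

The second assertion follows. ∎

## 4 Team and PbP Optimality Conditions

Deviations in the actions require one of the following conditions.

**Assumptions 2.** Either

**(B1)** $\sigma$ does not depend on the actions; or

**(B2)** the data are twice continuously differentiable in $x$, the derivatives $f_{xx},\sigma_{xx},h_{xx}$ are bounded, and $\ell_{xx},\varphi_{xx}$ have polynomial growth, uniformly in $(t,a)$.

### 4.1 Hamiltonian System and Variational Equations

Fix $u\in\mathbb U$ with state $x$. Data written without arguments are evaluated at $(t,x(t),u_t)$. For an action $a$ put $\delta f=f(t,x(t),a)-f$, and similarly for $\sigma,h,\ell$. The Hamiltonian of [5] is

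$$H(t,x,\psi,Q,q,a)=\langle f(t,x,a),\psi\rangle+\langle\sigma(t,x,a),Q\rangle+\langle h(t,x,a),q\rangle+\ell(t,x,a).\tag{13}$$

Under $\mathbb P^u$ the adjoint equations are

$$dY=-\ell\,dt+\langle Z,dW\rangle+\langle q,dB\rangle,\qquad Y(T)=\varphi(x(T)),\tag{14}$$

$$d\psi=-H_x\,dt+Q\,dW+S\,dB,\qquad\psi(T)=\varphi_x(x(T)).\tag{15}$$

In [5] the processes $Y,q,Q$ are called $\Psi_1,q_{11},\tilde q_{22}$. We split $q=(q^1,\dots,q^N)$ according to the channels.

Under (B2) we also use the second-order adjoint equation. With $\sigma^{(j)}$ the $j$th column of $\sigma$, it reads

$$\begin{aligned}dP={}&-\Big[f_x^*P+Pf_x+\sum_{j}\big(\sigma_x^{(j)*}P\sigma^{(j)}_x+\sigma_x^{(j)*}P_j+P_j\sigma^{(j)}_x\big)+H_{xx}+Sh_x+h_x^*S^*\Big]dt\\&+\sum_{j=1}^mP_j\,dW_j+\sum_{j=1}^k\widetilde P_j\,dB_j,\qquad P(T)=\varphi_{xx}(x(T)).\end{aligned}\tag{16}$$

Every $\mathbb P^u$-martingale of the filtration $\mathbb F_t$ is its initial value plus a stochastic integral with respect to $(W,B)$. To see this, multiply it by $\Lambda^u$, represent the product under $\mathbb P$, and apply Itô's formula.

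We may therefore use the $L^p$ theory of backward equations [18]. For $p>1$, if the driver is uniformly Lipschitz, and the terminal value and the time integral of the norm of the driver at zero lie in $L^p$, there is a unique solution whose supremum, and the $L^2(dt)$ norm of whose integrand, lie in $L^p$. Applied in turn to (14), (15) and (16), this gives solutions with these bounds for every $p$.

Define the corrected increment of the Hamiltonian by

$$\Delta(t,a)=\langle\delta f,\psi\rangle+\langle\delta\sigma,Q\rangle+\langle\delta h,q\rangle+\delta\ell+\tfrac12\langle\delta\sigma,P\,\delta\sigma\rangle.\tag{17}$$

When $\delta\sigma=0$, the last term is absent and $P$ is not needed.

**Lemma 2 (Variation of the Pay-off).** *Let Assumptions 1 hold. Let $u,v\in\mathbb U$ and let $K=I+L$ be a gain. Suppose that $v=u$ or that Assumptions 2 hold. Then, with all increments taken at $a=v_t$,*

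$$\lim_{\theta\downarrow0}\frac{\mathcal J(\mathcal S_\theta)-J(u)}\theta=\mathbb E^u\int_0^T\Big[\Delta(t,v_t)+\big\langle q,\ L\,\delta h+\tfrac12(L-L^*)h-\tfrac12LL^*h\big\rangle\Big]dt.\tag{18}$$

*Proof.* Put $r=\sqrt\theta$ and work under $\mathbb P^u$, where $(W,\widetilde W,B)$ is a Brownian motion. The symbols $O$ and $o$ refer to every $L^p$ norm: of the supremum in time for solutions, and over $dt\otimes d\mathbb P^u$ for coefficients. Write $f_{xx}[z]=f_{xx}(z,z)$.

*The state.* Let $x_1,x_2$ start from zero and solve

$$\begin{aligned}dx_1&=f_xx_1\,dt+(\sigma_xx_1)\,dW+\delta\sigma\,d\widetilde W,\\ dx_2&=\big(f_xx_2+\tfrac12f_{xx}[x_1]+\delta f\big)dt+\big(\sigma_xx_2+\tfrac12\sigma_{xx}[x_1]+\delta\sigma\big)dW+(\delta\sigma_x\,x_1)\,d\widetilde W.\end{aligned}$$

Under (B2), Gronwall's inequality gives first $\bar x-x=O(r)$ and then $\bar x-x-rx_1=O(r^2)$. For each of the data $G$, Taylor's formula and uniform integrability now give

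$$\begin{aligned}G^u(\bar x)&=G+G_x(\bar x-x)+\tfrac12r^2G_{xx}[x_1]+o(r^2),\\ (G^v-G^u)(\bar x)&=\delta G+r\,\delta G_x\,x_1+o(r).\end{aligned}$$

If $v=u$ or (B1) holds, then $x_1=0$ and $\bar x-x=O(r^2)$. The same expansions then hold for $C^1$ data, and all terms containing $x_1$ are to be omitted.

In both cases $\bar x-x-rx_1-r^2x_2$ solves the linearized state equation with forcing $o(r^2)$. Hence

$$\bar x=x+rx_1+r^2x_2+o(r^2).\tag{19}$$

*The density.* By (7), $(1-\theta)R=I-\frac\theta2(I+KK^*)+O(\theta^2)$ uniformly. Therefore

$$\bar h(t,\bar x)-h=r\,h_xx_1+r^2\big(h_xx_2+\tfrac12h_{xx}[x_1]+\gamma\big)+o(r^2),$$

where

$$\gamma=K(h+\delta h)-\tfrac12(I+KK^*)h=\delta h+L\,\delta h+\tfrac12(L-L^*)h-\tfrac12LL^*h.$$

Let $\rho$ be the ratio of the exponential in (6) to $\Lambda^u$. It solves $d\rho=\rho\langle\bar h(t,\bar x)-h,dB\rangle$, and its moments are bounded uniformly in $\theta$. Successive substitution in this equation gives

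$$\rho=1+r\rho_1+r^2\rho_2+o(r^2),\tag{20}$$

where $\rho_1,\rho_2$ start from zero and

$$d\rho_1=\langle h_xx_1,dB\rangle,\qquad d\rho_2=\big\langle\rho_1h_xx_1+h_xx_2+\tfrac12h_{xx}[x_1]+\gamma,\ dB\big\rangle.$$

*The pay-off.* Insert (19) and (20) in

$$\mathcal J(\mathcal S_\theta)=\mathbb E^u\Big\{\int_0^T\rho\,\bar\ell(t,\bar x)\,dt+\rho(T)\varphi(\bar x(T))\Big\}.$$

The coefficient of $r$ vanishes, since $x_1$ and $\rho_1$ change sign with $\widetilde W$. The coefficient of $r^2$ is

$$\mathbb E^u\Big\{\int_0^T\big(\rho_2\ell+\rho_1\ell_xx_1+\ell_xx_2+\tfrac12\ell_{xx}[x_1]+\delta\ell\big)dt+\Xi(T)\Big\},\tag{21}$$

where

$$\Xi=\langle\psi,x_2\rangle+\rho_2Y+\rho_1\langle\psi,x_1\rangle+\tfrac12\langle Px_1,x_1\rangle,\qquad\Xi(0)=0.$$

The adjoint processes have no $d\widetilde W$ part. By Itô's formula, the four terms of $\Xi$ have the respective drifts

$$\begin{aligned}&-\ell_xx_2-\langle q,h_xx_2\rangle+\langle\psi,\delta f+\tfrac12f_{xx}[x_1]\rangle+\langle Q,\delta\sigma+\tfrac12\sigma_{xx}[x_1]\rangle,\\&-\rho_2\ell+\langle q,\ \rho_1h_xx_1+h_xx_2+\tfrac12h_{xx}[x_1]+\gamma\rangle,\\&-\rho_1\ell_xx_1-\rho_1\langle q,h_xx_1\rangle+\langle Sh_xx_1,x_1\rangle,\\&-\tfrac12H_{xx}[x_1]-\langle Sh_xx_1,x_1\rangle+\tfrac12\langle\delta\sigma,P\,\delta\sigma\rangle.\end{aligned}$$

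The stochastic integrals are martingales by the moment bounds. The four drifts and the integrand in (21) add up to $\Delta(t,v_t)+\langle q,\gamma-\delta h\rangle$. This is (18). ∎

### 4.2 The Minimum Principle with Signalling Term

For a decision rule $a$ at time $t$, define the $k_i\times k_i$ matrices

$$M^i(t)=-\mathbb E^u\{q^i(t)\,(h^i)^*\mid\mathcal G^i_t\},\qquad C^i(t,a)=\mathbb E^u\{q^i(t)\,(\delta h^i)^*\mid\mathcal G^i_t\}.\tag{22}$$

**Theorem 2 (Team Optimality Necessary Conditions).** *Consider Problem 1 under Assumptions 1, and let $u$ be team optimal. For every $t$ outside one Lebesgue null set, and for every $i$, the following hold.*

**(1)** $\mathbb E^u\{q^i(t)\mid\mathcal G^i_t\}=0$ *a.s.*

**(2)** *$M^i(t)$ is a.s. symmetric and nonnegative definite.*

**(3)** *Let Assumptions 2 hold as well. Then, for every decision rule $a$ at time $t$, the range of $C^i(t,a)$ lies a.s. in the range of $M^i(t)$, and*

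$$\mathbb E^u\Delta(t,a)\ \ge\ \frac12\sum_{j=1}^N\mathbb E^u\big\langle C^j(t,a),\ M^j(t)^\dagger\,C^j(t,a)\big\rangle.\tag{23}$$

*Proof.* By Theorem 1, the right side of (18) is nonnegative. We first localize this in time. If Assumptions 2 are not in force, take $v=u$ and $a=u_t$ throughout.

For a decision rule $a$ and bounded $\mathcal G^i_t$-measurable matrices $L^i$, let $D_t(a,L)$ be the expectation of the integrand in (18). By (22),

$$D_t(a,L)=\mathbb E^u\Delta(t,a)+\sum_i\mathbb E^u\Big\{\langle L^i,C^i\rangle-\tfrac12\langle L^i,M^i-M^{i*}\rangle+\tfrac12\langle L^iL^{i*},M^i\rangle\Big\}.\tag{24}$$

Fix a countable algebra generating the Borel sets of $C([0,T],\mathbb R^{k_i})$. Consider the finitely valued maps $\chi^i$ that are measurable for this algebra and take values in a fixed countable dense subset of $\mathbb A^i\times\mathbb R^{k_i\times k_i}$. There are countably many.

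In (18) choose $(v^i_t,L^i_t)=\chi^i(y^i(\cdot\wedge t))$ for $t$ in an arbitrary Borel set, and $(u^i_t,0)$ elsewhere. Since $D_t(u_t,0)=0$, we get $D_t\ge0$ for all these choices, outside one null set of times.

Discard also the null set on which $q(t)$ or $Q(t)$ is not square integrable. For the remaining $t$, dominated convergence shows that $D_t$ is continuous under convergence in probability with $L$ uniformly bounded. Every pair $(a,L)$ is such a limit of the countable family. Hence $D_t(a,L)\ge0$ for all $(a,L)$.

**(2).** Take $a=u_t$, so that $\Delta=0$ and $C^i=0$, and take $L^j=0$ for $j\ne i$. Replace $L^i$ by $\varepsilon L^i$ and let $\varepsilon\to0$ from both sides. This gives $\mathbb E^u\langle L^i,M^i-M^{i*}\rangle=0$ for all $L^i$, so $M^i$ is symmetric. What remains of (24) is $\mathbb E^u\langle L^iL^{i*},M^i\rangle\ge0$ for all $L^i$, so $M^i\ge0$.

**(1).** Fix $\beta\in\mathbb Q^{k_i}$. Replace $h^i$ by $h^i+\beta$, the process $y^i(t)$ by $y^i(t)+\beta t$, and $\mathbb P$ by $\mathcal E(-\langle\beta,y^i\rangle)_T\,\mathbb P$. This is again a problem of the form in Section 2. It has the same filtrations, strategies, states, measures $\mathbb P^w$ and noises $B$. Thus $u$ is optimal for it, with the same $q$.

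Put $e=\mathbb E^u\{q^i(t)\mid\mathcal G^i_t\}$. Statement (2) for the new problem says that $M^i-e\beta^*\ge0$. Hence, for almost every $t$, almost surely,

$$\langle e,M^ie\rangle\ge|e|^2\langle\beta,e\rangle\qquad\text{for all }\beta\in\mathbb Q^{k_i}.$$

This forces $e=0$.

**(3).** For $\varepsilon,b>0$ choose, for all $i$ simultaneously,

$$L^i=-(M^i+\varepsilon I)^{-1}C^i\,\mathbf 1_{\{|C^i|\le b\}}.$$

These matrices are bounded and $\mathcal G^i_t$-measurable. Since $(M+\varepsilon I)^{-1}M(M+\varepsilon I)^{-1}\le(M+\varepsilon I)^{-1}$ for $M\ge0$, the inequality $D_t\ge0$ yields

$$\mathbb E^u\Delta(t,a)\ge\frac12\sum_i\mathbb E^u\Big\{\big\langle C^i,(M^i+\varepsilon I)^{-1}C^i\big\rangle\,\mathbf 1_{\{|C^i|\le b\}}\Big\}.$$

Let $b\uparrow\infty$ and $\varepsilon\downarrow0$. The $i$th integrand increases to $\langle C^i,(M^i)^\dagger C^i\rangle$ where the range inclusion holds, and to $+\infty$ elsewhere. The left side is finite, so monotone convergence proves both claims. ∎

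**Corollary 1 (PbP Necessary Conditions).** *Consider Problem 2 under Assumptions 1 and 2, and let $u$ be PbP optimal. Then statements (1) and (2) of Theorem 2 hold. Moreover, for almost every $t$, every $i$ and every decision rule of the form $a=(a^i,u^{-i}_t)$,*

$$\mathbb E^u\{\Delta(t,a)\mid\mathcal G^i_t\}\ \ge\ \tfrac12\big\langle C^i(t,a),\ M^i(t)^\dagger C^i(t,a)\big\rangle\quad\text{a.s.}\tag{25}$$

*Proof.* Repeat the preceding proof with only $(v^i,L^i)$ varied, using the second assertion of Theorem 1. This gives (1), (2), and (23) with only the $i$th summand. For $D\in\mathcal G^i_t$, apply that inequality to the rule equal to $a$ on $D$ and to $u_t$ off $D$. Both $\Delta$ and $C^i$ are then multiplied by $\mathbf 1_D$, and (25) follows. ∎

Thus PbP optimality accounts for the effect of a deviation on the deviator's own channel. Team optimality accounts for its effect on every channel.

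**Remark 2 (The Conditions of [5]).** In the relaxed model of Remark 1, $H$ is affine in $a^i$. Apply (25) to $u^i_t+\lambda(a^i-u^i_t)$, discard the right side, divide by $\lambda$ and let $\lambda\downarrow0$. The term containing $P$ disappears, and we obtain the conditional Hamiltonian inequality of [5, Theorem 5].

On a singular arc the Hamiltonian does not distinguish between actions. The signalling term still gives information there.

**Corollary 2 (Singular Actions).** *Let Assumptions 1 and (B1) hold, and let $u$ be team optimal. Suppose that $\mathbb A^i=[0,1]$ and that $f,h,\ell$ are affine in $a^i$. Then, for almost every $t$ and every $j$,*

$$\mathbb E^u\Big\{q^j(t)\Big(\frac{\partial h^j}{\partial a^i}\Big)^{\!*}\ \Big|\ \mathcal G^i_t\vee\mathcal G^j_t\Big\}=0\quad\text{a.s. on }\{0<u^i_t<1\}.$$

*In particular, if $h^i=a^i\,g(t,x)$, then $u^i_t=1$ a.s. on $\{M^i(t)\ne0\}$.*

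*Proof.* Let $D\in\mathcal G^i_t$ be contained in $\{\varepsilon\le u^i_t\le1-\varepsilon\}$, and take $a^i=u^i_t\pm\varepsilon\mathbf 1_D$. The two values of $\mathbb E^u\Delta$ are opposite and nonnegative, so they vanish. Theorem 2(3) then gives $C^j=0$. Thus $q^j(\partial h^j/\partial a^i)^*$ has integral zero over $D\cap D'$ for every $D'\in\mathcal G^j_t$. The first claim follows by the monotone class theorem, letting $\varepsilon\downarrow0$. For the second, take $j=i$ and note that $M^i=-u^i_t\,\mathbb E^u\{q^ig^*\mid\mathcal G^i_t\}$. ∎

## 5 Sharpness and Comparison with Earlier Conditions

We consider a sender and a receiver. Let $N=2$, $T=2$ and $f=\sigma=\varphi=0$, and let $x_0=\pm1$ with equal probabilities.

DM 1 observes pure noise, $h^1=0$. It chooses an amplitude $a$ in a compact set $\mathbb A^1\subset[0,\infty)$ containing $1$. DM 2 chooses a guess $b\in\{-1,1\}$. For a continuous function $c$, put

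$$h^2=a\sin(\pi x/2)\,\mathbf 1_{\{t\le1\}},\qquad \ell=c(a)\,\mathbf 1_{\{t\le1\}}+\tfrac12(1-bx)\,\mathbf 1_{\{t>1\}}.$$

Thus DM 2 receives the signal $ax_0$ in white noise during $[0,1]$, and afterwards pays for a wrong guess. In this section $y,q,M,C,\mathcal G_t$ refer to DM 2.

Let $u$ be the strategy with $a\equiv1$, and with $b=\operatorname{sign}y(1)$ for $t>1$. Let $\Phi$ be the standard normal distribution function and put $\kappa=\Phi'(1)$.

**Theorem 3 (Sharpness and Strictness).**

**(1)** *The strategy $u$ is team optimal if and only if it satisfies (23), and this holds if and only if*

$$c(a)-c(1)\ge\tfrac\kappa2(a^2-1)\qquad\text{for all }a\in\mathbb A^1.\tag{26}$$

**(2)** *The constant $1/2$ in (23) cannot be increased.*

**(3)** *Let $\mathbb A^1=\{1,3\}$, $c(1)=0$ and $c(3)=3\kappa$. Then $u$ is PbP optimal, and $\mathbb E^u\Delta\ge0$ for every joint decision rule at almost every time. But (23) fails for a deviation of DM 1 alone.*

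**(4)** *There is a problem with $N=1$ and a strategy for which the left side of (25) is nonnegative for all actions at almost every time, but (25) fails.*

*Proof.* For $t<1$,

$$Y(t)=c(1)(1-t)+\Phi\Big(-\frac{x_0y(t)+1-t}{\sqrt{1-t}}\Big).$$

Hence $q^1=0$ and $q(t)=-x_0\,p(t)$, where $p(t)>0$ is the conditional density of $x_0y(1)$ at zero, given $\mathbb F_t$. Under $\mathbb P^u$ the variable $x_0y(1)$ has law $N(1,1)$, so $\mathbb E^up(t)=\kappa$.

For a constant deviation $a$ we get $M=\mathbb E^u\{p(t)\mid\mathcal G_t\}>0$ and $C=-(a-1)M$. Inequality (23) therefore reads

$$c(a)-c(1)-\kappa(a-1)\ \ge\ \tfrac\kappa2(a-1)^2,\tag{27}$$

which is (26).

**(1).** By Theorem 2 and (27), it remains to show that (26) implies optimality. By conditioning on $y^1$ we may take the amplitude $a(\cdot)$ of a competing strategy to be deterministic. Put $s=\int_0^1a(t)^2dt$. The likelihood ratio test has the least error probability, namely $\Phi(-\sqrt s)$. This function of $s$ is convex, with derivative $-\kappa/2$ at $s=1$. By (26), the pay-off is at least

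$$\int_0^1c(a(t))\,dt+\Phi(-1)-\tfrac\kappa2(s-1)\ \ge\ c(1)+\Phi(-1)=J(u).$$

**(2).** Take $\mathbb A^1=[0,2]$ and $c(a)=\kappa a^2/2$. Then $u$ is team optimal by (1). The two sides of (27) are equal, and they are positive for $a\ne1$.

**(3).** The sign test is a best response to $a\equiv1$. Against the sign test, an amplitude with mean $\bar a=\int_0^1a(t)\,dt$ gives error probability

$$\Phi(-\bar a)\ge\Phi(-1)-\kappa(\bar a-1).$$

Since $c(a)\ge\kappa(a-1)$ on $\mathbb A^1$, the strategy $u$ is PbP optimal.

For $t<1$ only the amplitude enters $\Delta$. It is independent of $p(t)$, so $\mathbb E^u\Delta=\mathbb E^u\{c(a)-\kappa(a-1)\}\ge0$. For $t>1$ only the guess enters, and $\mathbb E^u\Delta\ge0$ because the sign test is the Bayes rule. However, for $a=3$ inequality (27) would require $\kappa\ge2\kappa$.

**(4).** Let a single DM observe $y$ and choose both actions. Take $\mathbb A^1=\{1,3\}$, and replace $a$ by $1$ in the data for $t>1/2$. The processes $q$ and $M$ are unchanged.

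Let $\overline M$ be the essential supremum of $M$ on $[0,1/2]\times\Omega$. It is positive, and it is finite because $p(t)\le\pi^{-1/2}$ there. Put $c(1)=0$ and $c(3)=3\overline M$.

For $t<1/2$ and $a=3$, the left side of (25) is $3\overline M-2M>0$, and the right side is $2M$. At later times the left side is nonnegative, again because the sign test is the Bayes rule. But (25) fails on the set $\{t<1/2,\ M>\frac34\overline M\}$, which has positive measure. ∎

**Remark 3 (Sufficiency).** It is stated in [5, Theorem 5] that the conditional Hamiltonian inequalities imply team optimality when $H$ and $\varphi$ are convex in $x$. That statement needs further hypotheses, and we have not used it. Take $f=\sigma=h=\varphi=0$ and $\mathbb A^1=\mathbb A^2=\{0,1\}$, with $\ell(1,1)=0$, $\ell(0,0)=1$ and $\ell=2$ otherwise. The strategy $(0,0)$ satisfies those inequalities and convexity conditions, also in the relaxed model, yet it is not team optimal. It violates (23) at $a=(1,1)$.

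## 6 Conclusions and Future Work

Under Assumptions 1 and 2, a team optimal strategy minimizes the expected corrected Hamiltonian jointly over all decision rules, with the explicit margin (23). The margin comes from letting each DM reweight its observations in response to a deviation. It needs no additional adjoint equation, its constant is sharp, and it separates team optimality from PbP optimality. We leave the following questions open.

**(F1)** The $i$th summand in (23) vanishes when $M^i=0$, for instance on a silent channel that nobody reads. Pricing the opening of such a channel calls for other variations.

**(F2)** Identity (7) restores the covariance of the record because the observation noises are independent of each other and of $W$. With correlated noises, as in [12], the cross covariances would also have to be restored.

**(F3)** Theorem 3(1) gives a family in which (23) is both necessary and sufficient. It would be useful to identify general classes of teams with this property.
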